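# Solving Variational Inequalities over Locally Contractible Equilibrium Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality is posed over the graph of the solution mapping of a parametric pseudo-monotone variational inequality. This set is usually non-convex, and the problem may be unsolvable even with respect to the Clarke normal cone. We call a point a solution if no continuous feasible descent at a linear rate exists near it. Suppose that the parameter set is compact and convex, the lower level is strictly feasible, and the graph is locally contractible, as it is for unique responses or semialgebraic data. Then the problem is solvable for every continuous upper-level mapping and is equivalent to a single variational inequality over a convex set. Each solution is a limit of approximate solutions for every smooth exterior penalty function. For smooth complementarity constraints satisfying the linear independence condition, the solutions are the C-stationary points, and no continuous single-level reformulation can stably guarantee a stronger condition. An example with $C^\infty$ data shows that local contractibility cannot be dropped.

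**Keywords:** Two-level variational inequality, equilibrium constraints, weak slope, penalty function, C-stationarity

## 1. Introduction

In a mathematical program with equilibrium constraints, a leader chooses a vector $u$ and a follower answers with a solution $v$ of a variational inequality [2]. V.V. Kalashnikov and N.I. Kalashnikova [1] proposed to replace the leader's criterion with a second variational inequality, posed over the set $Z$ of equilibrium points. They proved that this two-level problem is solvable and reduced it to one variational inequality with a penalty parameter. Their assumptions make $Z$ convex, as do those of later work on nested inequalities such as [3], [4]. However, as noted at the end of [1], a follower is normally monotone in $v$ only. One must then ask again what a solution is, whether it exists, and whether the two levels can be reduced to one.

The inequality $(z-z^*)^{\mathrm T}F(z^*)\ge0$, $z\in Z$, cannot be retained. In the example of [1] it fails at the optimal point $z^*=(1,0)$, where $F(z^*)=(0,-4)$, for $z=(0,1)$. The Fréchet, limiting and Clarke normal cones do not ensure solvability either, even for polynomial data (Section 5). For complementarity constraints, penalty methods are known to lead to C-stationary points [5], [6], [7]. C. Kanzow and A. Schwartz [8] found that several relaxations designed to do better lose their advantage when solved inexactly. These convergence results concern particular methods.

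We define solutions by means of the weak slope of [9], [10], [11]. In Section 2 we impose the existence assumptions of [1] on the follower's variables only. For a compact convex leader's set and a locally contractible $Z$, we prove existence and an exact reduction to one level. The data need only be continuous, but the reduction is not constructive. Section 3 shows that each solution is approached by approximate solutions for all smooth exterior penalties. Section 4 treats complementarity constraints. Under linear independence, it shows that C-stationarity cannot be improved by any continuous reformulation whose guarantee survives vanishing perturbations of the objective. Section 5 gives a $C^\infty$ monotone follower for which local contractibility and existence both fail.

## 2. Existence Theorem

Let $m,n\ge1$ and $d=m+n$. Consider a non-empty compact convex set $\Omega\subset\mathbb R^m$, a non-empty closed convex set $\Lambda\subset\mathbb R^n$, and a continuous mapping $g$ from $X=\Omega\times\Lambda$ into $\mathbb R^n$. For each $u\in\Omega$, we assume pseudo-monotonicity,

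$$(w-v)^{\mathrm T}g(u,v)\ge0\quad\text{implies}\quad(w-v)^{\mathrm T}g(u,w)\ge0\qquad\forall v,w\in\Lambda,\tag{1}$$

and strict feasibility: for some $v^0\in\Lambda$, which may depend on $u$,

$$g(u,v^0)\in\operatorname{int}\,(0^+\Lambda)^*.\tag{2}$$

Here $(0^+\Lambda)^*$ is the dual of the recession cone of $\Lambda$. By Proposition 1 of [1], the response set

$$S(u)=\{v\in\Lambda:\ (w-v)^{\mathrm T}g(u,v)\ge0\quad\forall w\in\Lambda\}\tag{3}$$

is non-empty, compact and convex. The *equilibrium set* is

$$Z=\{(u,v):\ u\in\Omega,\ v\in S(u)\}.\tag{4}$$

It is closed by continuity. To see that it is bounded, let $v_k\in S(u_k)$, $u_k\to u$, $\|v_k\|\to\infty$, and take $v^0$ from (2) for this $u$. By (1), we have $(v_k-v^0)^{\mathrm T}g(u_k,v^0)\le0$. A limit point $s$ of $v_k/\|v_k\|$ is then a non-zero recession direction with $s^{\mathrm T}g(u,v^0)\le0$, contrary to (2).

The following definition applies to any compact set $Z\subset\mathbb R^d$. We write $B(z,\tau)$ for an open ball. A pair $(z,\xi)\in Z\times\mathbb R^d$ is *regular* if there are $\sigma,\tau>0$ and a continuous mapping $H:(Z\cap B(z,\tau))\times[0,\tau]\to Z$ such that

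$$\|H(x,t)-x\|\le t,\qquad \xi^{\mathrm T}(H(x,t)-x)\le-\sigma t.\tag{5}$$

Let $\Sigma$ be the set of all other pairs in $Z\times\mathbb R^d$. Given a continuous $F:\mathbb R^d\to\mathbb R^d$, we seek $z^*\in Z$ with

$$(z^*,F(z^*))\in\Sigma.\tag{6}$$

For the set (4), we call (6) the two-level variational inequality (TLVI).

If $Z$ is convex, (6) is the usual variational inequality. Indeed, if $\xi^{\mathrm T}(y-z)<0$ for some $y\in Z$, then $H(x,t)=x+ct(y-x)$ satisfies (5) for a small $c>0$. If there is no such $y$, then (5) fails at $x=z$. For any $Z$, every local minimizer of a $C^1$ function $f$ over $Z$ solves (6) with $F=\nabla f$.

A mapping $H$ satisfying (5) also works, with $\sigma/2$ in place of $\sigma$, for all pairs in $(Z\cap B(z,\tau))\times B(\xi,\sigma/2)$. Hence $\Sigma$ is closed. It contains $Z\times\{0\}$ and is conic in $\xi$. Regularity is preserved by a $C^1$ change of coordinates $\Phi$, with $\xi$ replaced by $\Phi'(z)^{-\mathrm T}\xi$. This follows, after rescaling $t$, from $\Phi(y)-\Phi(x)=\Phi'(z)(y-x)+o(\|y-x\|)$ as $x,y\to z$.

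**LEMMA 1** *For every compact $Z$ there is a continuous mapping $D:Z\times\mathbb R^d\times[0,1]\to Z$ such that $D(x,\xi,t)=x$ if $t=0$ or $(x,\xi)\in\Sigma$, while in all other cases*

$$\xi^{\mathrm T}(D(x,\xi,t)-x)<0.\tag{7}$$

**Proof:** The regular pairs form an open subset of a separable metric space. We can therefore choose regular pairs $(z_j,\xi_j)$, with data $\sigma_j,\tau_j,H_j$ as in (5), and continuous functions

$$\chi_j:Z\times\mathbb R^d\to[0,\min\{\tau_j,2^{-j}\}],\qquad j=1,2,\ldots,$$

with two properties. The support of $\chi_j$ is a compact subset of $U_j=(Z\cap B(z_j,\tau_j))\times B(\xi_j,\sigma_j/2)$, and the sets $\{\chi_j>0\}$ cover all regular pairs.

Put $h_j(x,\xi,t)=H_j(x,t\chi_j(x,\xi))$ on $U_j$, and $h_j(x,\xi,t)=x$ elsewhere. This mapping is continuous, moves $x$ by at most $2^{-j}$, and decreases $\xi^{\mathrm T}x$ by at least $\sigma_jt\chi_j(x,\xi)/2$. Define $D_0=x$ and $D_j=h_j(D_{j-1},\xi,t)$. These mappings converge uniformly to a continuous $D$ with values in $Z$.

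If $t=0$ or $(x,\xi)\in\Sigma$, no $h_j$ moves $x$. Otherwise, let $j$ be the first index with $\chi_j(x,\xi)>0$. Then $D_{j-1}=x$, the $j$-th step strictly decreases $\xi^{\mathrm T}x$, and later steps do not increase it. ■

Recall that $Z$ is *locally contractible* if every neighbourhood $U$ of a point in $Z$ contains a smaller one that can be contracted to a point within $U$. A compact subset of $\mathbb R^d$ has this property if and only if it is a retract of an open neighbourhood ([12], Theorem A.7).

**PROPOSITION 1** *If $Z\subset\mathbb R^d$ is compact and locally contractible and has non-zero Euler characteristic, then problem (6) has a solution for every continuous $F$.*

**Proof:** The mapping $x\mapsto D(x,F(x),1)$ is homotopic to the identity of $Z$. Its Lefschetz number thus equals the Euler characteristic, and it has a fixed point ([12], Theorem 2C.3). By (7), this point solves (6). ■

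The equilibrium set (4) is locally contractible in the following two cases.

(i) The mapping $S$ is single-valued or, more generally, lower semicontinuous. Writing $P$ for the metric projection and $\bar u=P_\Omega(u)$, we obtain the retraction $(u,v)\mapsto(\bar u,P_{S(\bar u)}(v))$.

(ii) The sets $\Omega,\Lambda$ are semialgebraic, and $g$ is semialgebraic or is real analytic near $X$. Then the compact set $Z$ is definable in an o-minimal structure, and so it can be triangulated [13].

**PROPOSITION 2** *Let (1) and (2) hold, and let the set (4) be locally contractible. There is a continuous mapping $\Pi:\mathbb R^d\times\mathbb R^d\to Z$, depending on $Z$ only, with the following property. For every continuous $F$, the solutions of TLVI (6) are exactly the vectors $x\in X$ such that*

$$(y-x)^{\mathrm T}[x-\Pi(x,F(x))]\ge0\qquad\forall y\in X.\tag{8}$$

*They form a non-empty compact set.*

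**Proof:** We first show that $Z$ is contractible. Let $r$ retract an open neighbourhood $U$ onto $Z$, and put

$$Z_\delta=\Big\{(u,v):\ u\in\Omega,\ v\in\operatorname{conv}\bigcup_{u'\in\Omega\cap B(u,\delta)}S(u')\Big\}.$$

These sets are uniformly bounded. By Carathéodory's theorem, the closedness of $Z$ and the convexity of $S(u)$, all their limit points as $\delta\to0$ lie in $Z$. Hence $Z_\delta\subset U$ for some $\delta>0$.

Cover $\Omega$ with finitely many balls $B(u_i,\delta)$, $u_i\in\Omega$, choose $v_i\in S(u_i)$, and combine the $v_i$ by a subordinate partition of unity. This gives a continuous function $s$ whose graph lies in $Z_\delta$. The homotopy $r(u,(1-t)v+ts(u))$ joins the identity of $Z$ to the mapping $(u,v)\mapsto r(u,s(u))$. The latter factors through the convex set $\Omega$, so $Z$ is contractible.

Proposition 1 now yields a solution, and the solution set is compact because $\Sigma$ is closed. A compact contractible neighbourhood retract is a retract of the whole space ([14], Chapter IV). We may therefore take $U=\mathbb R^d$ and define

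$$\Pi(x,\xi)=D(r(x),\xi,1).$$

Substituting $y=\Pi(x,F(x))$ shows that (8) is equivalent to $x=\Pi(x,F(x))$. This equation forces $x\in Z$, and by Lemma 1 it holds exactly when $x$ solves (6). ■

**Remark.** The inclusion $(z,\xi)\in\Sigma$ says that the restriction of $\xi^{\mathrm T}x$ to $Z$ has zero weak slope at $z$. Composing local deformations, as in Lemma 1, is a standard device of that theory [15]. Earlier topological existence theorems cover epi-Lipschitzian sets [16], [17] and sets with a non-degenerate distance function [18]. The paper [19] treats zeros of inward mappings on neighbourhood retracts, using cones that depend on a chosen retraction.

Our set $\Sigma$ depends on $Z$ alone. If some retraction satisfies $\|r(x)-x\|\le C\operatorname{dist}(x,Z)$, as it does for compact epi-Lipschitzian sets [19], then (6) implies that $-F(z^*)$ is a Clarke normal. Indeed, a Clarke tangent vector $w$ at $z$ satisfies $\operatorname{dist}(x+tw,Z)=o(t)$ as $t\downarrow0$ and $x\to z$ in $Z$. If $\xi^{\mathrm T}w<0$, then $H(x,t)=r(x+ctw)$ satisfies (5) for a small $c>0$.

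## 3. Penalty Function Method

Let $\bar B$ be a closed ball centred at $z\in Z$. Non-negative $C^1$ functions $p_k$, defined near $\bar B$, form a *penalty sequence near $z$* if $p_k\to0$ uniformly on $Z\cap\bar B$ and $p_k\to+\infty$ uniformly on compact subsets of $\bar B\setminus Z$. The basic example is $p_k=p/\varepsilon_k$, where $p\ge0$ vanishes exactly on $Z$ and $\varepsilon_k\downarrow0$. The definition also allows the constraints to be relaxed or smoothed as $k$ grows.

Different penalty sequences may lead to different limit points. The next result shows that none of them can reject a solution of (6).

**PROPOSITION 3** *Let $Z$ be compact and locally contractible, and let $(z,\xi)\in\Sigma$. For every penalty sequence near $z$ there are points $x_k$ such that*

$$x_k\to z,\qquad\nabla p_k(x_k)+\xi\to0.\tag{9}$$

**Proof:** Suppose not. After passing to a subsequence and reducing the radius $R$ of $\bar B$, we have $\|\nabla p_k+\xi\|\ge2\sigma$ on $\bar B$ for some $\sigma>0$ and all $k$. Choose a smooth vector field $V_k$ that differs on $\bar B$ by at most $1/4$ from

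$$-\frac34\,\frac{\nabla p_k+\xi}{\|\nabla p_k+\xi\|}.$$

Then $\|V_k\|\le1$ and $(\nabla p_k+\xi)^{\mathrm T}V_k\le-\sigma$ on $\bar B$. For $x\in Z\cap B(z,R/2)$ and $0\le t\le R/2$, the trajectory $y=y_k(x,t)$ of $V_k$ starting at $x$ satisfies

$$\|y-x\|\le t,\qquad p_k(y)+\xi^{\mathrm T}(y-x)\le p_k(x)-\sigma t.\tag{10}$$

In particular, the values $p_k(y)$ are bounded uniformly in $k,x,t$. Hence $\operatorname{dist}(y_k(x,t),Z)\to0$ uniformly.

Let $r$ be a neighbourhood retraction onto $Z$. By compactness, $\|r(y)-y\|\to0$ as $\operatorname{dist}(y,Z)\to0$. Thus, for large $k$, the mapping $h_k=r\circ y_k$ is defined and continuous, and $h_k(x,0)=x$. Since $p_k\ge0$, relations (10) give numbers $\delta_k\to0$ with

$$\|h_k(x,t)-x\|\le t+\delta_k,\qquad\xi^{\mathrm T}(h_k(x,t)-x)\le-\sigma(t-\delta_k).\tag{11}$$

These estimates give no descent when $t<\delta_k$, so we let $k$ grow as $t$ decreases. Put $t_j=2^{-j}R/8$ for $j=0,1,\ldots$, and renumber a subsequence so that $\delta_j\le t_j/8$. For $x\in Z\cap B(z,R/4)$ and $t=\lambda t_j+(1-\lambda)t_{j+1}$, $0\le\lambda\le1$, define

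$$H(x,t)=h_{j+1}\big(h_j(x,\lambda t_j),\,(1-\lambda)t_{j+1}\big).$$

The intermediate point lies in $Z\cap B(z,R/2)$ by (11). At $t=t_j$, the formulas for the two adjacent intervals both give $h_j(x,t_j)$. Since $\delta_j+\delta_{j+1}\le t_j/4\le t/2$, applying (11) twice yields

$$\|H(x,t)-x\|\le\tfrac32t,\qquad\xi^{\mathrm T}(H(x,t)-x)\le-\tfrac12\sigma t.$$

Hence $H$ extends continuously by $H(x,0)=x$, and $H(x,2t/3)$ satisfies (5) with $\sigma/3$ in place of $\sigma$. This contradicts $(z,\xi)\in\Sigma$. ■

Propositions 2 and 3 together give a statement that does not involve our definition of a solution.

**COROLLARY 1** *Under the assumptions of Proposition 2, for each continuous $F$ there is a point $z^*\in Z$ with the following property. For every $C^1$ function $p\ge0$ on $\mathbb R^d$ with zero set $Z$, there are points $x_\varepsilon$ such that, as $\varepsilon\downarrow0$,*

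$$x_\varepsilon\to z^*,\qquad\nabla p(x_\varepsilon)+\varepsilon F(x_\varepsilon)=o(\varepsilon).\tag{12}$$

*Any solution of TLVI (6) can serve as $z^*$.*

**Remark.** The point $z^*$ is chosen before the penalty function, and the penalized equations are solved inexactly. For subanalytic sets, conclusions of this kind can also be drawn from Kashiwara's index theorem ([20], Chapter IX) and Fu's theory of the normal cycle [21]. The argument above needs no stratification. It applies, for instance, to any continuous $g$ that is strictly monotone in $v$ and satisfies (2).

## 4. Complementarity Constraints

We keep assumptions (1) and (2). Let $\Lambda=\mathbb R^n_+$, let $\Omega$ be a polytope given by affine inequalities $c_j(u)\ge0$, and let $g$ be of class $C^1$ near $X$. All gradients are taken with respect to $x=(u,v)$. Following [5], a pair $(z,\xi)$ with $z=(\bar u,\bar v)\in Z$ is *C-stationary* if

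$$\xi=\sum_j\lambda_j\nabla c_j+\sum_i\big(\alpha_i\nabla v_i+\beta_i\nabla g_i(z)\big)\tag{13}$$

for some multipliers satisfying

$$\lambda_j\ge0,\qquad\lambda_jc_j(\bar u)=0,\qquad\alpha_i\bar v_i=\beta_ig_i(z)=0,\qquad\alpha_i\beta_i\ge0.\tag{14}$$

An index $i$ is *biactive* if $\bar v_i=g_i(z)=0$. The *linear independence condition* (LI) holds at $z$ if the gradients of those functions $c_j,v_i,g_i$ that vanish at $z$ are linearly independent. It is generic among smooth complementarity-constrained programs [22].

Under LI, the vanishing functions can be completed to a $C^1$ coordinate system centred at $z$. In these coordinates $Z$ coincides near the origin with

$$L^a\times\mathbb R^b_+\times\{0\}^c\times\mathbb R^e,\qquad L=\{(s,t)\in\mathbb R^2_+:\ st=0\},\tag{15}$$

where $2a+b+c+e=d$. In particular, if LI holds at all points of $Z$, then $Z$ is locally contractible.

**PROPOSITION 4** *Let $Z$ be locally contractible and $z\in Z$.*

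*(a) If $g$ is affine, or $\partial g(z)/\partial v$ is positive definite, or LI holds at $z$, then every pair $(z,\xi)\in\Sigma$ is C-stationary.*

*(b) If LI holds at $z$, then every C-stationary pair $(z,\xi)$ belongs to $\Sigma$.*

**Proof:** (a) The Fischer–Burmeister function $\varphi(s,t)=s+t-\sqrt{s^2+t^2}$ [23] vanishes exactly on $L$. Its square is of class $C^1$, and the two partial derivatives of $\varphi^2$ have a non-negative product. Near $z$, the function

$$p=\sum_{c_j(\bar u)=0}\min\{c_j,0\}^2+\sum_{g_i(z)>0}v_i^2+\sum_{\bar v_i>0}g_i^2+\sum_{i\ \text{biactive}}\varphi(v_i,g_i)^2$$

vanishes exactly on $Z$.

Write $\mu=(\lambda,\alpha,\beta)$, and let $T(x)\mu$ be the right-hand side of (13) with the gradients taken at $x$. Let $Q$ be the set of multipliers satisfying (14) at $z$. It is a finite union of polyhedral cones, and $-k\nabla p(x)\in T(x)Q$. Proposition 3, applied to $p_k=kp$, gives $x_k\to z$ and $\mu^k\in Q$ with $T(x_k)\mu^k\to\xi$.

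If $g$ is affine, then $T$ is constant and $TQ$ is closed, which proves the claim. Under LI, the $\mu^k$ are bounded, and we pass to a limit.

In the positive definite case, put $J=\partial g/\partial v$. The $v$-components $\alpha^k+J(x_k)^{\mathrm T}\beta^k$ are bounded. Multiplying them by $\beta^k$ and using (14), we get $(\beta^k)^{\mathrm T}J(x_k)\beta^k\le C\|\beta^k\|$. Thus $\beta^k$ and $\alpha^k$ are bounded. Along a subsequence they converge, and $\sum_j\lambda_j^k\nabla c_j$ converges within a closed polyhedral cone. This gives (13) and (14).

(b) Use the coordinates (15), in which the components of $\xi$ are the multipliers, followed by $e$ zeros. Let $I$ be the set of biactive indices with $\alpha_i,\beta_i\le0$. For the other biactive indices, both multipliers are non-negative.

Define $\pi(x)=(s_i-t_i)_{i\in I}$. For $y\in\mathbb R^I$, let $\iota(y)$ have the components $(\max\{y_i,0\},\max\{-y_i,0\})$ for $i\in I$, and zeros elsewhere. Then $\pi(\iota(y))=y$ and $\xi^{\mathrm T}\iota(y)\le0$. Moreover, $\xi^{\mathrm T}x\ge0$ at every point of (15) with $\pi(x)=0$.

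Suppose that $H$ satisfies (5), and fix a small $t>0$. The mapping $y\mapsto y-\pi(H(\iota(y),t))$ sends the ball $\|y\|\le\sqrt2\,t$ into itself. At a fixed point we have $\pi(H(\iota(y),t))=0$, whence

$$0\le\xi^{\mathrm T}H(\iota(y),t)\le\xi^{\mathrm T}\iota(y)-\sigma t<0.$$

This contradiction proves (b). ■

It is natural to ask whether some other reduction to one level could ensure more than C-stationarity. We allow auxiliary variables and mappings that are not gradients, and we test the reduction only on linear objectives $\xi^{\mathrm T}x$.

A *continuous reformulation* consists of non-empty compact convex sets $Y_k\subset\mathbb R^{d_k}$ and continuous mappings

$$\Psi_k:Y_k\times\mathbb R^d\to\mathbb R^{d_k},\qquad\pi_k:Y_k\times\mathbb R^d\to\mathbb R^d,\qquad k=1,2,\ldots,$$

where the $\pi_k$ are uniformly bounded. Given $\xi$, one solves the variational inequality over $Y_k$ with the mapping $\Psi_k(\cdot,\xi)$, and a solution $y$ produces the point $\pi_k(y,\xi)$.

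The *accepted set* $A$ consists of all limit points of sequences $(\pi_k(y_k,\xi_k),\xi_k)$, where $y_k$ is a solution of the $k$-th problem for $\xi_k$. This set is closed. It describes what the reformulation guarantees in the limit when vanishing errors in the objective are allowed. The penalty scheme of [1] over a compact set is such a reformulation. So is (8) restricted to $\operatorname{conv}Z$, for which $A=\Sigma$.

**PROPOSITION 5** *Let LI hold at every point of $Z$. If a continuous reformulation accepts only C-stationary pairs, then it accepts all of them.*

**Proof:** By Proposition 4, the C-stationary pairs form the set $\Sigma$, so $A\subset\Sigma$.

First, for every bounded continuous $b:\mathbb R^{2d}\to\mathbb R^d$ there is a pair with

$$(z,\xi)\in A,\qquad\xi=b(z,\xi).\tag{16}$$

Indeed, take a closed ball containing the range of $b$. The mapping

$$(y,\xi)\mapsto\big(P_{Y_k}(y-\Psi_k(y,\xi)),\ b(\pi_k(y,\xi),\xi)\big)$$

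has a fixed point $(y_k,\xi_k)$ in the product of $Y_k$ and this ball. Any limit point of $(\pi_k(y_k,\xi_k),\xi_k)$ satisfies (16).

Next, $\Sigma$ is a $d$-dimensional topological manifold without boundary. In the coordinates (15), it is locally a product. The factors $\mathbb R_+$, $\{0\}$ and $\mathbb R$ contribute the sets $L$, $\{0\}\times\mathbb R$ and $\mathbb R\times\{0\}$, each homeomorphic to a line. A factor $L$ contributes the closed cone

$$\{(s,t,\alpha,\beta):\ (s,t)\in L,\ \alpha s=\beta t=0,\ \alpha\beta\ge0\}.$$

Map this cone to $\mathbb R^2$ by $(s-t+|\beta|-|\alpha|,\ \alpha+\beta)$. For a fixed $\gamma=\alpha+\beta$, the cases $t>0$, $s=t=0$ and $s>0$ cover bijectively the intervals $(-\infty,-|\gamma|)$, $[-|\gamma|,|\gamma|]$ and $(|\gamma|,\infty)$. The mapping is continuous, bijective and positively homogeneous. It is therefore proper, and so it is a homeomorphism.

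Now suppose that $(z^0,\xi^0)\in\Sigma\setminus A$, and take $R>\|\xi^0\|$. The manifold $M=\Sigma\cap\{\|\xi\|<R\}$ is connected, since $\Sigma$ is conic and $Z$ is contractible. Consider the exact sequence of integral Čech cohomology with compact supports,

$$H_c^d(M\setminus A)\to H_c^d(M)\to H_c^d(M\cap A)\to0.$$

Its first arrow is onto, because $H_c^d(M)$ is generated by a class supported in any prescribed coordinate ball. Hence $H_c^d(M\cap A)=0$. Equivalently, $\check H^d(K,K_0)=0$ for the compact sets

$$K=A\cap\{\|\xi\|\le R\},\qquad K_0=A\cap\{\|\xi\|=R\}.$$

We use Hopf's extension theorem ([24], Chapter VIII): if $K$ is a compact metric space of dimension at most $d$, where $d\ge2$, and $\check H^d(K,K_0)=0$ for a closed subset $K_0$, then every continuous mapping of $K_0$ into a $(d-1)$-sphere extends to $K$. Apply it to $(z,\xi)\mapsto\xi$. We obtain a continuous, nowhere vanishing $E:A\to\mathbb R^d$ with $E(z,\xi)=\xi$ for $\|\xi\|\ge R$. The bounded mapping $b=\xi-E$ has a bounded continuous extension to $\mathbb R^{2d}$, and it violates (16). ■

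**Remark.** Under the assumptions of Proposition 5, suppose that some point of $Z$ has a biactive index. Then no continuous reformulation accepts only M-stationary, or only strongly stationary, pairs, since both notions exclude $\alpha_i,\beta_i<0$. The proposition does not concern conditions that are incomparable with C-stationarity. The closest earlier work is that of H.Th. Jongen, J.-J. Rückmann and V. Shikhman [25], who showed that C-stationary points govern the topology of lower level sets under LI. Proposition 4(b) is a local counterpart of their result.

## 5. Two Examples

In both examples $\Omega$ is the closed unit disc in $\mathbb R^2$ and $\Lambda$ is a compact interval, so (2) holds automatically.

The first shows why the usual normal cones cannot replace (6). Let $\Lambda=[0,1]$ and

$$g(u,v)=v^3-\|u\|^2,\qquad F(u,v)=(u_1-u_2,\ u_1+u_2,\ v-1).$$

Here $g$ is strictly monotone in $v$, $F$ is strongly monotone, and $Z$ is the surface $v=\|u\|^{2/3}$.

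Rotations about the $v$-axis preserve $Z$, and $F^{\mathrm T}(u_2,-u_1,0)=-\|u\|^2$. Hence, for $u\ne0$, relation (6) fails and $-F$ is not a Clarke normal. At the origin, $(0,0,1)$ is a Clarke tangent vector, since raising $v$ by $t$ requires a change in $u$ of at most $\frac32t\sqrt{v+t}$. Its product with $F(0)$ equals $-1$. Thus $-F$ is nowhere a Clarke normal, and so nowhere a Fréchet or limiting normal. By Proposition 2, however, the origin solves TLVI (6).

The second example shows that (1) and (2) alone do not suffice. It is suggested by Kinoshita's continuum without the fixed point property [26]. Let $\Lambda=[-1,1]$, let $(\rho,\theta)$ be the polar coordinates of $u$, and for $\rho<1$ put

$$\omega=\frac1{1-\rho^2},\qquad\psi=\theta+\omega,\qquad h(u)=\rho\sin\psi=u_1\sin\omega+u_2\cos\omega.$$

Define

$$g(u,v)=\begin{cases}e^{-\omega}(v-h(u)),&\rho<1,\\0,&\rho\ge1,\end{cases}\qquad F(u,v)=(u_1+vu_2,\ u_2-vu_1,\ 4+v).\tag{17}$$

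**PROPOSITION 6** *In (17), $g$ is of class $C^\infty$ and monotone in $v$, and $F$ is strongly monotone on $X$. Yet at every $z\in Z$ relation (6) fails, $-F(z)$ is not a Clarke normal, and some penalty sequence near $z$ admits no points satisfying (9) with $\xi=F(z)$.*

**Proof:** For bounded $v$, each derivative of $g$ is bounded by $e^{-\omega}$ times a polynomial in $\omega$. Hence $g$ is smooth, and it is clearly monotone in $v$. For $(a,b)\in\mathbb R^2\times\mathbb R$, the quadratic form of the Jacobian of $F$ on $X$ is

$$\|a\|^2+b^2+b(u_2a_1-u_1a_2)\ge\tfrac12(\|a\|^2+b^2).$$

The set $Z$ consists of the surface $v=h(u)$, $\rho<1$, and the cylinder $\rho=1$, $|v|\le1$. We claim that near each $z\in Z$ there is a Lipschitz vector field $V$ with $F(z)^{\mathrm T}V(z)\ne0$ whose local flow preserves $Z$ in both time directions. For any velocity $\dot x$,

$$F^{\mathrm T}\dot x=\rho\dot\rho-v\rho^2\dot\theta+(4+v)\dot v.\tag{18}$$

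For $\rho<1$, the set $Z$ is a smooth surface, so it suffices to check that $F$ is not normal to it. At the origin, $F=(0,0,4)$ and $\nabla h\ne0$. Elsewhere, use the coordinates $(\psi,\rho)$ on the surface. On the two coordinate vectors, (18) takes the values

$$\rho\,[(4+v)\cos\psi-\rho^2\sin\psi],\qquad\rho+(4+v+\rho^3\omega')\sin\psi.$$

If the first vanishes, then $3|\cos\psi|\le|\sin\psi|$, whence $|\sin\psi|>1/2$. The second then has modulus at least $3/2-1>0$.

Near the cylinder, use the coordinates $(\rho,\theta,s)$, where $s=v/\rho$. For $\rho<1$, put $\kappa=1/\omega'=(1-\rho^2)^2/(2\rho)$ and

$$V_1=(-\kappa,\ 1,\ 0),\qquad V_2=(\kappa\cos\psi,\ 0,\ 1-s^2).$$

For $\rho\ge1$, replace the first components with zero. Both fields are Lipschitz near the cylinder; in particular, $\partial_\rho(\kappa\cos\psi)=\kappa'\cos\psi-\sin\psi$ is bounded. Their flows preserve the cylinder and the region $\rho<1$. They also preserve the equation $s=\sin\psi$. Along $V_1$ both sides are constant, and along $V_2$ both solve $\dot y=1-y^2$. On the cylinder, (18) gives

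$$F^{\mathrm T}V_1=-v,\qquad F^{\mathrm T}V_2=(4+v)(1-v^2).$$

These values do not vanish together, which proves the claim.

Choose the sign of $V$ so that $F(z)^{\mathrm T}V(z)<0$. After rescaling time, its flow satisfies (5) with $\xi=F(z)$, so (6) fails. The flow also shows that $V(z)$ is a Clarke tangent vector, so $-F(z)$ is not a Clarke normal.

Finally, let $\delta(x)=\operatorname{dist}(x,Z)$, and let $C$ be a Lipschitz constant of $V$. Gronwall's inequality and the invariance of $Z$ give $\nabla\delta^{\mathrm T}V\le C\delta$ almost everywhere near $z$. Choose a vector $a$ with $a^{\mathrm T}V\ge C$ near $z$. There the Lipschitz function $q(x)=e^{-a^{\mathrm T}x}\delta(x)$ satisfies $\nabla q^{\mathrm T}V\le0$ almost everywhere.

Let $p_k$ be the convolution of $kq$ with a non-negative mollifier of radius $k^{-2}$. Since $q$ and $V$ are Lipschitz, we have, uniformly near $z$,

$$p_k=kq+O(1/k),\qquad\nabla p_k^{\mathrm T}V\le O(1/k).$$

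Thus $\{p_k\}$ is a penalty sequence near $z$. Relations (9) with $\xi=F(z)$ would imply $F(z)^{\mathrm T}V(z)\ge0$, which is false. ■
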